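# AC/DC Finds the Ticket: A Sharp Threshold for Alternating Sparse Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating sparse and dense training (AC/DC) finds accurate sparse networks, but its guarantees assume either a loss without saddle points or that pruning keeps the right weights. We remove both assumptions for a two-layer linear network whose target is computed by $r$ random neurons of density $p$. From small random initialization, AC/DC at width $n\gg r$ recovers almost all of these neurons, and its mask trains to nearly the dense optimum. Under sufficient weight decay, pruning a dense optimum once gives a mask on which no network beats the zero predictor. The passage from failure to success is a sharp threshold at $r/(2\nu\log n)$ cycles, with $\nu$ in closed form. The same analysis covers three recently proposed changes to AC/DC. Restoring stale weights slows the search and can reverse it. Dense phases of length $\Theta(\log r)$ are necessary and sufficient. One gradient step on a support of twice the target size can replace each dense phase without changing the threshold.

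## 1 Introduction

The best sparse networks are typically found by pruning and retraining many times [3]. AC/DC [2] is a leading example: it switches between training a magnitude-pruned network and training all weights. Nittala, Gadhikar, Jacobs and Burkholz [1] ask what the dense phases contribute and how cheaply that contribution can be obtained. Their experiments support regrowing weights from zero, shortening the dense phases, and replacing them by gradient-guided rewiring (ARC).

The available theory does not explain why alternation finds a good mask. The convergence theorems of [1, 2] assume a concentrated Polyak–Łojasiewicz inequality, which already fails at the origin of a two-layer linear network. The saddle-to-saddle theorem of [1] treats such networks, but its hypotheses state that growth finds the needed weights and that pruning keeps them. We therefore ask: *starting from random weights, does alternation find a sparse network that one round of pruning misses, and how many cycles does it need?*

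We answer both questions for the linear network of [1] with a planted sparse target. The obstacle is a symmetry. Rotating the hidden layer leaves the loss unchanged, so dense training finds the right subspace in a random basis, where the weights look Gaussian. Pruning breaks the symmetry slightly, and the next dense phase returns each neuron to the subspace in a slightly sparser direction. We compute this drift and follow it from a random start to recovery.

Our contributions are as follows:

- We prove that AC/DC finds a winning mask, and that one-shot magnitude pruning does not (Theorem 2.2, Proposition 2.3).
- We determine the required number of cycles, including its leading constant (Theorem 2.2).
- We separate Zero init from Stale init and determine the order of the shortest useful dense phase (Theorems 4.1 and 4.2).
- We prove the same threshold for one-step sparse rewiring, with no assumption that gradients are compressible (Theorem 4.3).

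### 1.1 Related work

**Sparse training.** Guarantees for iterative thresholding use restricted strong convexity [4, 5] or gradient domination [1, 2]. Iterative magnitude pruning has been analyzed for linear regression [6], and one-shot neuronwise pruning without retraining in [7]. Experiments indicate that retraining creates new small weights [8] and that iterative pruning amplifies non-Gaussian structure, as independent component analysis does [9]. The latter observation is the closest precedent for our mechanism. We know of no earlier recovery theorem for AC/DC in a factorized network, or of a sharp bound on its number of cycles.

**Sparse vectors in a subspace.** Our teacher follows the Bernoulli–Gaussian model of dictionary learning [10], where purpose-built algorithms are known to recover the factors [11]. Gradient methods on sparsity surrogates succeed from random starts [12, 13], and we borrow from those works the idea of showing that the largest coordinate keeps its lead. Analyses of thresholding iterations use special or warm starts [14, 15, 16]. With sparse phases of length zero, our cycle reduces to the truncated power method [16], a relative of FastICA [17]. The new technical ingredient is an identity (Lemma A.1) that controls hard pruning together with masked training, and yields both global monotonicity and the exact drift.

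**Small initialization and landscapes.** We work in the small-initialization regime of saddle-to-saddle theory [18, 19], where weights align before the loss moves [20]. That initial overlaps determine search times is familiar from [21]. Our landscape lemma is a quantitative form of the small-neuron argument in [22].

## 2 Theory: Alternating phases on a planted network

**Notation and model.** $\operatorname{Top}_k(w)$ is the index set of the $k$ largest magnitudes of $w$, with ties broken by index. $P_S$ is the coordinate projection onto $S$, and $\circ$ is the entrywise product. Unmarked norms are Euclidean or operator norms. $Z$ is a standard normal variable with density $\varphi$.

Let $x=b\circ g/\sqrt p\in\mathbb R^r$, with independent $b_i\sim\mathrm{Bernoulli}(p)$ and $g_i\sim N(0,1)$. The teacher $A\in\mathbb R^{d\times r}$ has rows $x_l^\top/\sqrt d$, where the $x_l$ are independent copies of $x$. Its columns $a_1,\dots,a_r$ are the *teacher neurons*, and the target is $M=AA^\top$. The student has weights $U,V\in\mathbb R^{d\times n}$ and the population loss with weight decay
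$$
\mathcal L(U,V)=\tfrac12\|UV^\top-M\|_F^2+\tfrac\gamma2\big(\|U\|_F^2+\|V\|_F^2\big).
$$
We measure performance by
$$
\operatorname{score}(U,V)=\frac{\mathcal L(0,0)-\mathcal L(U,V)}{\mathcal L(0,0)-\min\mathcal L},
$$
which is $0$ for the zero predictor and $1$ at a dense optimum.

A *mask* is a list of sets $S_1,\dots,S_n\subset[d]$ of size $k=\lfloor pd\rfloor$. A network is *on the mask* if its columns $u_j$ and $v_j$ are supported in $S_j$. The student thus has the teacher's density.

**Training schedule.** We initialize $U=V=W$ with independent $N(0,\varepsilon^2)$ entries. Every operation below preserves $U=V$, and masked gradient flow reads
$$
\dot w_j=P_{S_j}\,(M-WW^\top-\gamma I)\,w_j. \tag{1}
$$
Dense flow omits the projection. After a dense warmup of length $2\log d$, AC/DC repeats the following cycle $T$ times.

1. **Prune** each neuron to $S_j=\operatorname{Top}_k(w_j)$.
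2. **Sparse phase:** run (1) for time $\sigma$.
3. **Regrow** the pruned weights, either from zero (*Zero init*) or from their values before step 1 (*Stale init*).
4. **Dense phase:** run dense flow for time $\tau$.

One more pruning gives the final mask. A teacher neuron is *recovered* if its absolute cosine with some pruned student neuron is then at least $1-1/r$.

Training ends with a cooldown on the final mask. Our guarantee covers every *second-order stationary point* on that mask, meaning zero gradient and positive semidefinite Hessian in the unmasked weights. Since $\mathcal L$ is a coercive polynomial, masked gradient flow converges to such a point from almost every start, by Łojasiewicz's theorem and avoidance of strict saddles [23]. The cooldown may therefore start from fresh random weights or from any small random perturbation of the current ones.

**Assumption 2.1 (Regime).** The parameters $p,\gamma\in(0,1)$ and $\sigma\ge0$ are fixed, and $r\to\infty$. The sizes $n\ge r$ and $d\ge r^{100}$ are bounded by a fixed power of $r$. Moreover $T\le r^2$, $\tau\le r$, and
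$$\log(1/\varepsilon)\ge C_0(T+1)\big(\tau+\log(nd)\big)$$
for a sufficiently large $C_0=C_0(\gamma,\sigma)$.

"With high probability" means with probability $1-o(1)$ over the teacher and the initialization. Unnamed constants may depend on the fixed parameters.

**The threshold.** Define $\lambda_0$ by $\mathbb P(|Z|>\lambda_0)=p$, and let
$$F=\mathbb E[Z^2;\,|Z|>\lambda_0]=p+2\lambda_0\varphi(\lambda_0).$$
This is the share of a Gaussian vector's squared norm that survives pruning. For $p=0.01$ it is about $0.085$. Put
$$
f_{\rm zero}(\mu)=\mu e^{\sigma(\mu-\gamma)},\qquad f_{\rm stale}(\mu)=f_{\rm zero}(\mu)+1-\mu,
$$
$$
\nu(f)=\frac{(1-p)\lambda_0^2}{p}\left(1-\frac{f(p)}{f(F)}\right).
$$
Write $\nu_{\rm zero}>0$ and $\nu_{\rm stale}$ for the two values.

**Theorem 2.2 (Sharp threshold for finding the mask).** *Under Assumption 2.1, run AC/DC with Zero init and $\tau\ge\log d$. Let*
$$T^\star=\frac{r}{2\,\nu_{\rm zero}\log n}.$$
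*There is a constant $C_\gamma$, depending only on $\gamma$, such that for every fixed $\delta\in(0,1)$ the following hold with high probability.*

1. ***Recovery.*** *If $T\ge(1+\delta)T^\star$, at least a fraction $1-C_\gamma r/n-\delta$ of the teacher neurons is recovered. Every second-order stationary point on the final mask has score at least $1-C_\gamma r/n-\delta$.*
2. ***Failure.*** *If $T\le(1-\delta)T^\star$, only $o(r)$ teacher neurons are recovered. If also $\gamma>F$, every network on the final mask has score at most $o(1)$.*

Training the dense network to optimality is no substitute for the cycles.

**Proposition 2.3 (One-shot pruning fails).** *Let $n,d$ be as in Assumption 2.1 and let $\gamma>F$. Let $(U,V)$ be a random global minimizer of $\mathcal L$ whose law, given $A$, is invariant under $(U,V)\mapsto(UO,VO)$ for orthogonal $O$. Prune each neuron to its $k$ largest weights. With high probability, every network on the resulting mask has score at most $0$.*

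Gradient flow commutes with these rotations. The proposition therefore covers global minimizers reached from Gaussian initialization of any scale. The proofs of both results are in Appendix D.

## 3 The Mechanics of a Cycle

### 3.1 Dense Phases Project While Pruning Rotates

After a dense phase, a neuron is nearly proportional to $A\rho$ for a unit vector $\rho\in\mathbb R^r$. Write $\pi_i=\rho_i^2$ and $\pi_{\max}=\max_i\pi_i$. For $\pi_{\max}<1$, let $\lambda=\lambda(\rho)>0$ solve $\mathbb P(|x^\top\rho|>\lambda)=p$. Define
$$
\Sigma(\rho)=\mathbb E\big[xx^\top;\,|x^\top\rho|>\lambda\big],\qquad
\Phi(\rho)=\frac{f(\Sigma(\rho))\rho}{\|f(\Sigma(\rho))\rho\|},
$$
where $f$ is $f_{\rm zero}$ or $f_{\rm stale}$ according to the regrowth rule. The finite counterpart of $\Sigma(\rho)$ is $\Sigma_S=A^\top P_SA$.

**Proposition 3.1 (Cycle map).** *Suppose Assumption 2.1 holds and $\tau\ge\log d$. With high probability, before every pruning, every neuron is a positive multiple of some $w=A\rho+\xi$ with $\|\rho\|=1$ and $\|\xi\|\le d^{-1/4}$. The $n$ initial directions are independent and uniform on the sphere. Let $S=\operatorname{Top}_k(w)$, and let $\rho^+$ be the direction one cycle later.*

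*(a) If $\pi_{\max}\le1-r^{-4}$, then $\|\Sigma_S-\Sigma(\rho)\|\le r^{-12}$ and $\|\rho^+-\Phi(\rho)\|\le r^{-12}$.*

*(b) If $\|\rho-e_i\|\le\theta$ with $r^{-2}\le\theta\le r^{-1}$, then $\|P_{S^c}a_i\|$, $\|P_Sw-a_i\|$ and $\|\rho^+-e_i\|$ are $O(\theta)$. The same holds with $e_i,a_i$ replaced by $-e_i,-a_i$.*

### 3.2 The Leading Teacher Neuron Keeps Its Lead

When $\pi_i$ is the unique largest entry, define
$$Y_i(\rho)=\sum_{j\ne i}\frac{\pi_j}{\pi_i-\pi_j}.$$
This potential vanishes exactly at $\pm e_i$ and blows up at ties. It satisfies
$$
1-\pi_i\le Y_i,\qquad \pi_i\ge(1+Y_i)^{-1},\qquad \pi_i-\pi_j\ge(1+Y_i)^{-2}. \tag{2}
$$

**Proposition 3.2 (Global monotonicity).** *For Zero init there is $c=c(p,\sigma)>0$ such that, whenever $\pi_i<1$ is the unique largest entry, it remains the unique largest under $\Phi$ and*
$$Y_i(\Phi(\rho))\le \frac{Y_i(\rho)}{1+c\pi_i}.$$

### 3.3 The Plateau Sets the Number of Cycles

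**Proposition 3.3 (Exact drift).** *Let $f$ be a fixed real entire function with $f(F)>0$. Then $f(\Sigma(\rho))\rho=\rho\circ z$ for a vector $z$ such that, as $\pi_{\max}\to0$, uniformly in $r,\rho,i,j$,*
$$
z_i=f(F)+o(1),\qquad (z_j/z_i)^2=1-\big(\nu(f)+o(1)\big)(\pi_i-\pi_j).
$$
*In the same limit, $\|\Sigma(\rho)-pI-(F-p)\rho\rho^\top\|=o(1)$.*

These statements explain the threshold. While a neuron is unspecialized, both $Y_i$ and $1/\pi_i$ fall by about $\nu$ per cycle. Among $n$ random neurons, the best squared overlap with a given teacher neuron is about $2\log n/r$. The countdown therefore ends after about $r/(2\nu\log n)$ cycles. Appendices A and B prove the three propositions.

## 4 Method: Zero Init, Truncation and Sparse Rewiring

We now turn to the three changes proposed in [1]. Assumption 2.1 is in force throughout.

**Zero init.** Stale init returns to each neuron the part that pruning removed. This pulls it away from the sparse directions.

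**Theorem 4.1 (Stale init is slower and can fail).** *We always have $\nu_{\rm stale}<\nu_{\rm zero}$. If $\sigma>0$ and $\gamma>F+p$, then $\nu_{\rm stale}<0$. For Stale init with $\tau\ge\log d$, the failure conclusions of Theorem 2.2 hold with high probability in both of the following cases:*

1. *$\nu_{\rm stale}>0$ and $T\le(1-\delta)\,r/(2\nu_{\rm stale}\log n)$ for a fixed $\delta\in(0,1)$;*
2. *$\nu_{\rm stale}<0$, for any $T\le r^2$.*

**Truncated dense phases.** A regrown weight must overtake an active weight that has a head start. If the dense phase is too short, none does.

**Theorem 4.2 (Short dense phases freeze the mask).** *Use Zero init and $\tau\le\frac13\log r$. With high probability the mask never changes after the first pruning, and the failure conclusions of Theorem 2.2 hold.*

Since $\tau=\log d=O(\log r)$ suffices, the shortest useful dense phase has length $\Theta(\log r)$.

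**ARC: one sparse step per cycle.** We use the compressed update from the convergence analysis of [1]. After the sparse phase, compute $\nabla_j=\nabla_{u_j}\mathcal L$. Let $G_j$ index its $k$ largest magnitudes outside $S_j$, or all of $S_j^c$ if there are fewer. Replace steps 3 and 4 by
$$w_j\leftarrow w_j-\gamma^{-1}P_{S_j\cup G_j}\nabla_j .$$
The step size $1/\gamma$ cancels the old weights, and with them the head start.

**Theorem 4.3 (Sparse rewiring has the same threshold).** *With this update, and $\tau=0$ in Assumption 2.1, both parts of Theorem 2.2 hold with the same $T^\star$. After the warmup, no neuron has more than $2k$ nonzero weights per layer, and each cycle uses one dense gradient.*

## 5 End-to-End Performance and Cost Tradeoffs

**Sparse against dense at equal size.** The constant $C_\gamma$ does not depend on $p$. We may therefore take $n/r$ to be a large constant and then take $p$ much smaller than $r/n$. AC/DC reaches a score near $1$ with at most $2pnd$ weights. A dense network of that size has rank at most $pn$. By von Neumann's trace inequality, its score is at most $pn/r+o(1)$, which is near $0$.

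**What buys fewer cycles.** For small $p$, the threshold is approximately
$$T^\star\approx\frac{pr}{4\log(1/p)\,\log n}.$$
Here $pr$ is the expected number of teacher neurons that share an input. Squaring the width halves $T^\star$. Longer sparse phases save at most a fraction $p/F$ of the cycles. Lengthening the dense phases from $\log d$ to $r$ saves nothing to leading order.

## 6 Conclusion

In a planted linear network, alternation finds a sparse basis that dense training cannot distinguish from its rotations. Pruning supplies the drift toward that basis, and regrowth makes the next pruning informative. One formula for the drift gives the number of cycles and the advantage of Zero init.

The results concern population loss, neuronwise pruning, balanced initialization and a symmetric teacher with nearly equal singular values. The exponent in $d\ge r^{100}$ is not optimized. The initialization is exponentially small, which decouples the neurons: the mask is found near the initial saddle, and the loss falls only in the cooldown. Global pruning at ordinary weight scales, and rewiring phases with many steps, remain open.

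## Appendix A: Population dynamics

Fix a unit vector $\rho$ with $\pi_{\max}<1$. Put $\alpha_i=\pi_i/p$ and $s=\sum_i b_i\alpha_i$. Given $b$, the variable $x^\top\rho$ is $N(0,s)$. Let $h(s)=\mathbb P(\sqrt s\,|Z|>\lambda)$ and $u=\lambda/\sqrt s$. Direct calculation gives
$$
h'(s)=\frac{u\varphi(u)}{s},\qquad 2sh''(s)=(u^2-3)h'(s),
$$
$$
\chi(s):=h(s)+2sh'(s)=\mathbb E[Z^2;|Z|>u],
$$
with all these functions extended by $0$ at $s=0$.

For a vector $y$ with $\|y\|^2=s$, splitting $g$ along $y$ gives
$$\mathbb E[gg^\top;|g^\top y|>\lambda]=h(s)I+2h'(s)yy^\top.$$
Taking $y=b\circ\rho/\sqrt p$ and averaging over $b$, we obtain
$$
\Sigma(\rho)_{ij}=\frac{\mathbb E[b_ih(s)]}{p}\,\mathbf 1_{i=j}+\frac{2\,\mathbb E[b_ib_jh'(s)]}{p^2}\,\rho_i\rho_j. \tag{3}
$$
Hence $\Sigma(\rho)(\rho\circ z)=\rho\circ Kz$, where
$$
(Kz)_i=\mathbb E\Big[h(s)z_i+2h'(s)\sum_l b_l\alpha_lz_l\ \Big|\ b_i=1\Big].
$$
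The matrix $K$ has nonnegative entries and row sums $\mathbb E[\chi(s)\mid b_i=1]\le1$. For entire $f$, we have $f(\Sigma(\rho))\rho=\rho\circ f(K)\mathbf 1$.

**Lemma A.1 (Comparison identity).** *Fix $i\ne j$ and $z\in\mathbb R^r$. Define*
$$
s_\alpha=\alpha+\sum_{l\ne i,j}b_l\alpha_l,\qquad
\bar z_\alpha=\frac{\alpha z_i+\sum_{l\ne i,j}b_l\alpha_lz_l}{s_\alpha}.
$$
*Then*
$$
\begin{aligned}
(Kz)_i-(Kz)_j={}&c_{ij}(z_i-z_j)\\
&+(1-p)\int_{\alpha_j}^{\alpha_i}\mathbb E\Big[h'(s_\alpha)\Big(3(z_i-\bar z_\alpha)+\frac{\lambda^2}{s_\alpha}\bar z_\alpha\Big)\Big]d\alpha,
\end{aligned} \tag{4}
$$
*where*
$$c_{ij}=p\,\mathbb E h(s_{\alpha_i+\alpha_j})+(1-p)\,\mathbb E\big[h(s_{\alpha_j})+2\alpha_jh'(s_{\alpha_j})\big]\ge0.$$

*Proof.* Let $\Psi(\alpha)=z_ih(s_\alpha)+2h'(s_\alpha)s_\alpha\bar z_\alpha$. Split the difference according to $(b_i,b_j)$.

- The case $(1,1)$ contributes $p\,\mathbb Eh(s_{\alpha_i+\alpha_j})(z_i-z_j)$.
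- The case $(1,0)$ contributes $(1-p)\,\mathbb E\Psi(\alpha_i)$.
- The case $(0,1)$ contributes $-(1-p)\,\mathbb E\Psi(\alpha_j)+(1-p)\,\mathbb E[h(s_{\alpha_j})+2\alpha_jh'(s_{\alpha_j})](z_i-z_j)$.

Finally, $\Psi'(\alpha)=3z_ih'(s_\alpha)+2s_\alpha h''(s_\alpha)\bar z_\alpha$. By the formula for $h''$, this is the expression inside the expectation in (4). ∎

Note that $\bar z_\alpha$ is a weighted average of entries of $z$.

**Lemma A.2 (Threshold and row sums).** *There is $c=c(p)>0$ such that $c\sqrt{1-\pi_{\max}}\le\lambda\le p^{-1/2}$. If $\pi_1=\pi_{\max}$, then $(K\mathbf 1)_1-(K\mathbf 1)_j\ge c(\pi_1-\pi_j)$ for all $j$.*

*Proof.* The upper bound on $\lambda$ is Chebyshev's inequality. For an index set $J$ of mass $m=\sum_{l\in J}\pi_l$, Markov's inequality applied to $\sum_{l\in J}(1-b_l)\pi_l$ gives
$$
\mathbb P\Big(\sum_{l\in J}b_l\alpha_l<\frac m2\Big)\le\frac{1-p}{1-p/2}. \tag{5}
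$$
The indices can be split into two sets, each of mass at least $m_0=(1-\pi_{\max})/3$. If $\pi_{\max}\ge1/3$, separate the largest index from the rest; otherwise add indices until the mass first reaches $1/3$. By independence,
$$\mathbb P(s\ge m_0/2)\ge1-\frac{(1-p)^2}{(1-p/2)^2}>p.$$
Thus $\mathbb P(|x^\top\rho|>c\sqrt{m_0})>p$ for small $c$, which proves the lower bound on $\lambda$.

With $z=\mathbf 1$, identity (4) becomes
$$
(K\mathbf 1)_1-(K\mathbf 1)_j=(1-p)\,\mathbb E\big[\chi(s_{\alpha_1})-\chi(s_{\alpha_j})\big],
$$
and $\chi'(s)=u^3\varphi(u)/s\ge0$.

Suppose $\pi_1\le2/3$. Then $\lambda$ lies in a fixed compact subset of $(0,\infty)$, so $\chi'\ge c$ on $[1/2,1/p]$. For $\alpha$ in the upper half of $[\alpha_j,\alpha_1]$, we have $\alpha\ge(\pi_1+\pi_j)/2$. By (5), $s_\alpha\in[1/2,1/p]$ with probability at least $p/2$. Integrating over $\alpha$ proves the claim.

Suppose $\pi_1>2/3$. Then $s_{\alpha_1}\ge\pi_1/p$ and $s_{\alpha_j}\le(1-\pi_1)/p$. The expectation is therefore at least $\mathbb E[Z^2;u_1<|Z|\le u_2]$, where
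$$u_1=\lambda\sqrt{p/\pi_1}\le2,\qquad u_2=\lambda\sqrt{p/(1-\pi_1)}\ge\max(c,\sqrt2\,u_1).$$
The interval $[u_1,u_2]$ contains $[u,\sqrt2u]$ for some $u\in[c/\sqrt2,2]$, so the expectation is bounded below by a positive constant. ∎

**Lemma A.3 (Potential).** *Let $\pi_1$ be the unique largest entry, and let $\rho'$ be the normalization of $\rho\circ z$. If $\beta>0$ and $(z_j/z_1)^2\le1-\beta(\pi_1-\pi_j)$ for all $j$, then*
$$
Y_1(\rho')\le\frac{Y_1(\rho)}{1+\beta\pi_1}\le Y_1(\rho)-\frac{\beta Y_1(\rho)}{1+\beta+Y_1(\rho)}.
$$

*Proof.* Put $y=\pi_j/\pi_1$ and $t=\beta\pi_1$. The new ratio satisfies $y'\le y(1-t(1-y))<1$. Hence
$$\frac{y'}{1-y'}\le\frac{y}{1-y}\Big(1-\frac{t}{1+ty}\Big)\le\frac{y}{1-y}\cdot\frac1{1+t}.$$
Sum over $j$, and use (2) for the second inequality. ∎

*Proof of Proposition 3.2.* Take $i=1$. If $0\le z_j\le z_1$ for all $j$, every term on the right of (4) is nonnegative. So $K$ preserves this cone, which therefore contains every $K^m\mathbf 1$. Up to a positive factor,
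$$z=f_{\rm zero}(K)\mathbf 1=\sum_{m\ge0}\frac{\sigma^m}{m!}K^{m+1}\mathbf 1 .$$
We have $0<z_1\le e^\sigma$. Keeping only the term $m=0$ in the difference, Lemma A.2 gives $z_1-z_j\ge c(\pi_1-\pi_j)$. Thus $(z_j/z_1)^2\le z_j/z_1\le1-ce^{-\sigma}(\pi_1-\pi_j)$. Apply Lemma A.3. ∎

*Proof of Proposition 3.3.* We have $\mathbb Es=1$ and $\operatorname{Var}s\le\pi_{\max}/p$. So $s\to1$ in probability, also after changing two of the $b_l$, and $\lambda\to\lambda_0$. For $\lambda$ near $\lambda_0$, the functions $h$, $h'$, $\chi$ and $h'(s)/s$ are uniformly bounded and jointly continuous. It follows that, uniformly, the row sums of $K$ tend to $F$ and $c_{ij}\to p$.

Let $z^{(m)}=K^m\mathbf 1\in[0,1]^r$. For fixed $m$, all its entries tend to $F^m$. By (4) and induction,
$$z^{(m)}_i-z^{(m)}_j=\Delta_m(\pi_i-\pi_j),$$
where $\Delta_0=0$, $|\Delta_m|\le C^m$, and
$$
\Delta_{m+1}=p\Delta_m+\kappa F^m+o(1),\qquad \kappa=\frac{(1-p)\lambda_0^3\varphi(\lambda_0)}{p}.
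$$
Therefore $\Delta_m\to\kappa(F^m-p^m)/(F-p)$. Dominated convergence in the power series of $f$ shows that $z=f(K)\mathbf 1$ satisfies $z_i\to f(F)$ and
$$z_i-z_j=\Big(\kappa\,\frac{f(F)-f(p)}{F-p}+o(1)\Big)(\pi_i-\pi_j).$$
Multiply by $(z_i+z_j)/z_i^2$ and use $F-p=2\lambda_0\varphi(\lambda_0)$ to obtain the formula for $(z_j/z_i)^2$.

By (3), the diagonal entries of $\Sigma(\rho)$ are $p+o(1)$ and the others are $(F-p+o(1))\rho_i\rho_j$. The diagonal error is $o(1)$ in operator norm, and the off-diagonal error is $o(1)$ in Frobenius norm. ∎

## Appendix B: From the network to the cycle map

Put $\eta=d^{-1/3}$.

**Lemma B.1 (Concentration).** *With high probability:*

1. *For every unit $\rho$ and real $t$, the set $B=\{l:|x_l^\top\rho|>t\}$ satisfies*
$$\big||B|/d-\mathbb P(|x^\top\rho|>t)\big|\le\eta,\qquad\big\|\Sigma_B-\mathbb E[xx^\top;|x^\top\rho|>t]\big\|\le\eta.$$
*In particular, $\|A^\top A-I\|\le\eta$.*
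2. *All empirical moments of the $x_l$ of degree at most four are within $\eta$ of their means.*
3. *$\|x_l\|^2\le2r/p$ for all $l$.*

*Proof.* Unions of two halfspaces have VC dimension $O(r)$. Let $\psi(x)=1$ or $\psi(x)=x_ix_j$. By symmetrization and Sauer's lemma, the expected uniform deviation of the empirical mean of $\psi(x)\mathbf 1\{|x^\top\rho|>t\}$ is $O(\sqrt{r\log d/d})$. Sum over $\psi$ and apply Markov's inequality. Part 2 is Chebyshev's inequality with a union bound. Part 3 follows from $\|x\|^2\le\|g\|^2/p$ and the chi-square tail bound. ∎

We work on this event from now on. The matrix $Q=A(A^\top A)^{-1/2}$ has orthonormal columns $q_i$, and $\|Q-A\|\le\eta$.

**Lemma B.2 (Mask stability).** *Let $w=A\rho+\xi$ with $\|\rho\|=1$, $\|\xi\|\le d^{-1/4}$ and $\pi_{\max}\le1-r^{-4}$. Then $S=\operatorname{Top}_k(w)$ satisfies $\|\Sigma_S-\Sigma(\rho)\|=O(r^3d^{-1/6})$.*

*Proof.* Let $\theta=d^{-1/6}$, and put
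$$B=\{l:|x_l^\top\rho|>\lambda\},\qquad B'=\{l:\sqrt d\,|w_l|>\lambda\}.$$
At most $\theta d$ indices have $\sqrt d\,|\xi_l|>\theta$. Every other index in $B\triangle B'$ has $|x_l^\top\rho|\in(\lambda-\theta,\lambda+\theta]$.

As $x^\top\rho$ is a mixture of centered Gaussians, $|x^\top\rho|$ has density at most $1/t$ at each $t>0$. Lemma A.2 gives $\lambda\ge cr^{-2}$. By Lemma B.1, $|B\triangle B'|=O(r^2\theta d)$.

The sets $S$ and $B'$ are nested, so
$$|S\triangle B'|=\big|k-|B'|\big|\le|B\triangle B'|+\eta d+1.$$
Hence $|S\triangle B|=O(r^2\theta d)$. Each index changes $\Sigma_B$ by at most $2r/(pd)$ in norm, and $\|\Sigma_B-\Sigma(\rho)\|\le\eta$. ∎

**Removing the cubic term.** With high probability, all initial neurons have norm at most $2\varepsilon\sqrt d$. Under (1), norms grow at exponential rate at most $2$. A cycle therefore multiplies each norm by at most $Ce^{2(\sigma+\tau)}$. By Grönwall's inequality, deleting $WW^\top$ from a phase of length $t$ changes its output by at most $te^{3t}\sup\|W\|^2$ times the norm of its input. For large $C_0$, this factor is below $d^{-3}$ in every phase. We absorb it into the error terms below.

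**The warmup.** Write an initial neuron as $\varepsilon w_0$. Given $A$, the vectors $g=Q^\top w_0$ are standard Gaussian in $\mathbb R^r$ and independent across neurons. With high probability they all have norm at least $1$.

Up to a positive scalar, the warmup applies $e^{2\log d\,(M-I)}$. This operator is $I+O(\eta\log d)$ on the column space of $A$ and $d^{-2}I$ on its complement. With $\rho=g/\|g\|$, the neuron becomes a positive multiple of
$$
Ay+\xi,\qquad\|y-\rho\|=O(\eta\log d),\qquad\|\xi\|=O(d^{-3/2}). \tag{6}
$$

*Proof of Proposition 3.1.* Equation (6) starts the induction. Suppose a neuron, after rescaling, is $w=A\rho+\xi$ with $\|\xi\|\le d^{-1/4}$. Since $(P_SMP_S)P_SA=P_SA\Sigma_S$, pruning and the sparse phase produce
$$P_SA\,e^{\sigma(\Sigma_S-\gamma I)}\rho+O(d^{-1/4}).$$
Stale init adds $P_{S^c}w$. Under either rule, the regrown vector $\tilde w$ satisfies
$$
\|\tilde w\|=O(1),\qquad A^\top\tilde w=f(\Sigma_S)\rho+O(d^{-1/4}). \tag{7}
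$$
Pruning keeps at least a fraction $k/d$ of $\|w\|^2$, so $\rho^\top\Sigma_S\rho\ge p/2$. Also $f(\mu)\ge e^{-\sigma}\mu-\eta$ on the spectrum of $\Sigma_S$. Hence $\|A^\top\tilde w\|\ge c$.

Define $\rho^+=A^\top\tilde w/\|A^\top\tilde w\|$. Up to a positive scalar, the dense phase applies
$$e^{\tau(M-I)}=M+O(\tau\eta+e^{-\tau}).$$
Its output is therefore a positive multiple of $A\rho^++O(r\eta)$. Since $r\eta=o(d^{-1/4})$, the induction closes.

For (a), use Lemma B.2, equation (7) and $r^3d^{-1/6}=o(r^{-12})$. Here an entire $f$ is Lipschitz on bounded sets of matrices.

For (b), Lemma B.1 shows that $a_i$ has at most $pd+\eta d$ nonzero entries, each of square at most $2r/(pd)$. It is thus within $r^{-2}$ of a $k$-sparse vector. As $P_Sw$ is a best $k$-sparse approximation of $w=a_i+O(\theta)$, we get $\|P_{S^c}w\|=O(\theta)$. This gives the first two bounds. It also gives $\Sigma_Se_i=e_i+O(\theta)$, so $f(\Sigma_S)\rho=f(1)e_i+O(\theta)$. Equation (7) gives the third bound. ∎

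## Appendix C: The loss on a fixed mask

Write $X=UV^\top$. We have $\frac12(\|U\|_F^2+\|V\|_F^2)\ge\|X\|_*$, with equality for balanced factors. Singular value soft-thresholding shows that every dense minimizer has $X=(M-\gamma I)_+$, and
$$
\mathcal L(0,0)-\min\mathcal L=\tfrac12(1-\gamma)^2r\,(1+o(1)). \tag{8}
$$

**Lemma C.1 (Winning masks).** *Let $I\subset[r]$, and let $J_i\subset[n]$ for $i\in I$ be disjoint sets of size at least $N>0$. Suppose $\|P_{S_j^c}a_i\|=O(r^{-2})$ for all $j\in J_i$. Then every second-order stationary point on the mask has nonnegative score, and*
$$\sqrt{\operatorname{score}}\ge\frac{|I|}{r}-\frac{2}{\gamma(1-\gamma)N}-o(1).$$

*Proof.* Stationarity under rescaling of $(U,V)$ gives
$$\gamma(\|U\|_F^2+\|V\|_F^2)=2\langle M-X,X\rangle\le\tfrac12\|M\|_F^2\le r.$$
It follows that $\|X\|_F\le\|M\|_F$ and $\mathcal L(0,0)-\mathcal L(U,V)=\frac12\|X\|_F^2$.

For $i\in I$, choose $j\in J_i$ minimizing $\|u_j\|^2+\|v_j\|^2$, and call the minimum $\omega_i$. Then $\sum_i\omega_i\le r/(\gamma N)$. Add $t\hat a$ to both $u_j$ and $v_j$, where $\hat a=P_{S_j}a_i$. The coefficient of $t^2$ in the loss must be nonnegative:
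$$\tfrac12\|\hat av_j^\top+u_j\hat a^\top\|_F^2-\hat a^\top(M-X)\hat a+\gamma\|\hat a\|^2\ge0.$$
The first term is at most $\omega_i\|\hat a\|^2$. Since $\|\hat a-q_i\|=O(r^{-2})$ and $\|X\|=O(\sqrt r)$, we obtain
$$q_i^\top Xq_i\ge1-\gamma-2\omega_i-o(1).$$
Finally, $\|X\|_F\ge r^{-1/2}\sum_{i\in I}q_i^\top Xq_i$. Combine this with (8). ∎

**Lemma C.2 (Losing masks).** *Let $\gamma>p$, and suppose that $\|\Sigma_{S_j}\|>\gamma$ for at most $m$ neurons. Then every network on the mask has score at most $Cm/r$.*

*Proof.* For symmetric $H$ with $\|H\|_F=1$, independence of the coordinates gives $\operatorname{Var}(x^\top Hx)\le3/p$. By Cauchy–Schwarz and Lemma B.1, every set $S$ of size $k$ satisfies
$$
\Big\langle H,\Sigma_S-\frac kdI\Big\rangle\le\Big(\frac1d\sum_{l=1}^d(x_l^\top Hx_l-\operatorname{tr}H)^2\Big)^{1/2}\le\frac{2}{\sqrt p}.
$$
So $\Sigma_S$ has at most $4/(p(\gamma-p)^2)$ eigenvalues above $\gamma$.

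Let $\Pi$ project onto the span of all such eigenvectors of all the $\Sigma_{S_j}$. Its rank is at most $Cm$. The matrix $D=A(I-\Pi)A^\top$ satisfies
$$\|P_{S_j}DP_{S_j}\|=\|(I-\Pi)\Sigma_{S_j}(I-\Pi)\|\le\gamma$$
for every $j$. Hence every network on the mask has $\langle D,X\rangle\le\frac\gamma2(\|U\|_F^2+\|V\|_F^2)$, and
$$
\mathcal L(0,0)-\mathcal L(U,V)\le\langle M-D,X\rangle-\tfrac12\|X\|_F^2\le\tfrac12\|A\Pi A^\top\|_F^2\le Cm.
$$
Divide by (8). ∎

## Appendix D: Proofs of the main results

We use the standard spherical cap bound. For uniform $\rho$,
$$
\mathbb P(\pi_{\max}>t)\le2re^{-rt/2}. \tag{9}
$$

### D.1 Recovery in Theorem 2.2

**Step 1: Countdown.** Fix $\beta\in(0,\nu_{\rm zero})$, and consider a neuron with initial potential $Y=Y_i\le r$. We claim that it reaches $Y<2r^{-4}$ within $Y/\beta+O(\log r)$ cycles and has $Y=O(r^{-4})$ from then on.

If $Y\ge2r^{-4}$, then $\pi_i\le1-r^{-4}$, so Proposition 3.1(a) applies. By (2), its error of $r^{-12}$ changes the next value of $Y$ by $O(r^{-7})$.

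Choose $\beta'\in(\beta,\nu_{\rm zero})$. By Proposition 3.3, there is a constant $\pi_0>0$ such that Lemma A.3 applies with $\beta'$ whenever $\pi_i\le\pi_0$. If $\pi_i>\pi_0$, Proposition 3.2 divides $Y$ by at least $1+c\pi_0$. In both cases $Y$ falls by at least $\beta$ per cycle, as long as it exceeds a sufficiently large constant $\bar Y$.

For $2r^{-4}\le Y\le\bar Y$, Proposition 3.2 and (2) give geometric decrease. This stage takes $O(\log r)$ cycles.

If $Y<2r^{-4}$, then $\rho$ is within $2r^{-2}$ of $\pm e_i$. By Proposition 3.1(b), the next value of $Y$ is $O(r^{-4})$. Since $Y$ decreases whenever $Y\ge2r^{-4}$, the claim follows.

After the countdown, Proposition 3.1(b) shows that this neuron recovers $a_i$ and that its final mask satisfies $\|P_{S^c}a_i\|=O(r^{-2})$.

**Step 2: Good initial directions.** Let $N=\min\{n/(4r),N_0\}$ for a large constant $N_0$. Define $L$ by $\mathbb P(Z^2\ge L)=N/n$, so that $L=(2+o(1))\log n$. Call a neuron with initial direction $g/\|g\|$ *good for $i$* if
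$$
g_i^2\ge L,\qquad\max_{j\ne i}g_j^2\le L-1,\qquad\sum_{j\ne i}\frac{g_j^2}{L-g_j^2}\le\Big(1+\frac\delta4\Big)\frac rL .
$$
The first condition is independent of the other two. For large $L$ we have $\mathbb P(Z^2>L-1)\le2N/n$, so the second condition fails with probability at most $1/2$. The variables
$$\frac{Lg_j^2}{L-g_j^2}\,\mathbf 1\{g_j^2\le L-1\}$$
are independent, bounded by $L^2$, and have mean $1+o(1)$. By Chebyshev's inequality, the probability that the second condition holds and the third fails is $o(1)$.

A neuron is therefore good for $i$ with probability at least $N/(3n)$. It then starts with $Y_i\le(1+\delta/4)r/L$. Taking $\beta$ close enough to $\nu_{\rm zero}$, its countdown ends within $(1+\delta)T^\star$ cycles.

**Step 3: Coverage.** Let $J_i$ be the set of neurons that are good for $i$. These sets are disjoint. By Chebyshev's inequality, $\mathbb P(|J_i|<N/6)\le12/N$. Multinomial counts are negatively associated [24], so these events have nonpositive pairwise covariances. With high probability, the set $I=\{i:|J_i|\ge N/6\}$ therefore has
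$$|I|/r\ge1-12/N-o(1).$$
Every teacher neuron in $I$ is recovered. Lemma C.1 gives a score of at least $1-48/(\gamma(1-\gamma)N)-o(1)$. Since $1/N\le4r/n+1/N_0$, a large $N_0$ completes the proof. ∎

### D.2 Failure in Theorem 2.2, and Theorem 4.1

Let $\nu$ be the drift of the rule in use. If $\nu>0$, put $\beta=\nu(1-\delta/2)/(1-\delta)$. If $\nu<0$, put $\beta=0$ and $\delta=1/2$. In both cases,
$$\beta>\nu,\qquad\beta\ge0,\qquad\beta T\le(1-\delta/2)\frac{r}{2\log n}.$$
For small $\pi_{\max}$, Proposition 3.3 gives
$$(z_j/z_i)^2\ge1-\beta\pi_i-C(\pi_{\max}-\pi_i),$$
as one sees by treating $\pi_j\le\pi_i$ and $\pi_j>\pi_i$ separately. If also $C\pi_{\max}\le1$, then for every $i$ with $\pi_i>0$,
$$
\frac1{\Phi(\rho)_i^2}=\frac1{\pi_i}\sum_j\pi_j\frac{z_j^2}{z_i^2}\ge\frac{1-C(\pi_{\max}-\pi_i)}{\pi_i}-\beta\ge\frac1{\pi_{\max}}-\beta .
$$
By Proposition 3.1(a), $1/\pi_{\max}$ thus falls by at most $\beta+r^{-9}$ per cycle while it is large.

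Consider a neuron that starts with $1/\pi_{\max}\ge(1-\delta/4)r/(2\log n)$. By induction, it keeps $1/\pi_{\max}\ge\delta r/(8\log n)-1$ throughout. Propositions 3.1 and 3.3 give $\|\Sigma_S\|=F+o(1)$ for its final mask. Its squared cosine with any teacher neuron is at most $\|P_Sa_i\|^2/\|a_i\|^2\le F+o(1)$, so it recovers none.

By (9), the expected number of other neurons is at most
$$2nr\,n^{-1/(1-\delta/4)}=o(r).$$
Their number is therefore $o(r)$ with high probability. Each recovers at most one teacher neuron, because the $a_i$ are nearly orthogonal. If $\gamma>F$, Lemma C.2 applies with $m=o(r)$. This proves all the failure claims.

It remains to compare the drifts. The ratio $f_{\rm stale}(p)/f_{\rm stale}(F)$ is the mediant of $f_{\rm zero}(p)/f_{\rm zero}(F)<1$ and $(1-p)/(1-F)>1$. It exceeds the first, so $\nu_{\rm stale}<\nu_{\rm zero}$.

Now let $\sigma>0$ and $\gamma>F+p$. Then $F(\gamma-F)>p(\gamma-p)$. Since $t\mapsto(1-e^{-\sigma t})/t$ is positive and decreasing,
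$$F\big(1-e^{-\sigma(\gamma-F)}\big)>p\big(1-e^{-\sigma(\gamma-p)}\big).$$
This says $f_{\rm stale}(F)<f_{\rm stale}(p)$, that is, $\nu_{\rm stale}<0$. ∎

### D.3 Proposition 2.3

At a global minimizer, $X=(M-\gamma I)_+$ and $\|U-V\|_F^2=2\|X\|_*-2\operatorname{tr}X=0$. Hence
$$U=V=Q(A^\top A-\gamma I)^{1/2}R,\qquad RR^\top=I_r.$$
By the assumed invariance, $R$ is uniform among such matrices, so each column of $R$ has a uniform direction $\rho$. The corresponding neuron is a positive multiple of $A\rho+O(\eta)$.

By (9), with high probability all $n$ directions have $\pi_{\max}\le8\log n/r$. Lemma B.2 and Proposition 3.3 then give $\|\Sigma_{S_j}\|=F+o(1)<\gamma$ for all $j$. Apply Lemma C.2 with $m=0$. ∎

### D.4 Theorem 4.2

By (9), we may assume that all initial directions have $\pi_{\max}\le\bar\pi:=8\log n/r$. Fix a neuron with initial direction $\rho$ and first mask $S$.

By (6) and Lemma B.1, its rescaled entries are $\sqrt d\,w_l=x_l^\top\rho+O(1/r)$, uniformly in $l$. Let $t$ be their $k$-th largest magnitude. Then
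$$
|x_l^\top\rho|\ge t-O(1/r)\ \ (l\in S),\qquad|x_l^\top\rho|\le t+O(1/r)\ \ (l\notin S). \tag{10}
$$
Moreover $t=\lambda_0+o(1)$, by Lemma B.1 and the convergence of $x^\top\rho$ to $Z$.

By Lemma B.2 and Proposition 3.3, $\Sigma_S$ has top eigenvalue $\mu=F+o(1)$, and all its other eigenvalues are $p+o(1)$. Proposition 3.3, with $f$ the identity, also gives $\|\Sigma_S\rho-\mu'\rho\|=O(\bar\pi)$ for some $\mu'=F+o(1)$. So a top unit eigenvector $e$ satisfies $\|\rho-e\|=O(\bar\pi)$.

Put $\zeta=e^\tau-1\le r^{1/3}$. Then $e^{\tau M}=I+AHA^\top$ with $\|H-\zeta I\|=O(r\eta)$.

We show by induction that after $m$ cycles and the next pruning, the mask is $S$ and the neuron is a positive multiple of $P_SAy+\xi$, where
$$\|y-e\|\le C\bar\pi+mr^2\eta,\qquad\|\xi\|\le C(m+1)d^{-3/2}.$$
The case $m=0$ follows from (6). Under Zero init, weight decay only rescales the neuron. The next two phases therefore produce a positive multiple of $P_SAy_1+Ay_2+\xi'$, where
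$$y_1=e^{\sigma\Sigma_S}y+O(\|\xi\|),\qquad y_2=\zeta\Sigma_Sy_1+O(r\eta),\qquad\|\xi'-\xi\|\le d^{-2}.$$
We have $\|x_l\|=O(\sqrt r)$ and $(1+\zeta)\bar\pi\sqrt r=o(1)$. So $\sqrt d$ times the $l$-th entry of this vector equals
$$e^{\sigma\mu}\big(\mathbf 1_{l\in S}+\zeta\mu\big)\,x_l^\top\rho+o(1),$$
uniformly in $l$. By (10), every magnitude on $S$ exceeds every magnitude off $S$ by at least $\lambda_0-o(1)$. Pruning therefore selects $S$ again.

Divide the pruned vector by $(1+\zeta\mu)e^{\sigma\mu}\ge1$. The new $y$ is
$$\frac{(I+\zeta\Sigma_S)e^{\sigma\Sigma_S}}{(1+\zeta\mu)e^{\sigma\mu}}\,y+O(r\eta).$$
This matrix has norm one and fixes $e$, which closes the induction.

Every final mask thus has $\|\Sigma_S\|=F+o(1)$, and the failure conclusions follow as in D.2. ∎

### D.5 Theorem 4.3

The uncompressed step would give
$$w_j-\gamma^{-1}\nabla_j=\gamma^{-1}(M-WW^\top)w_j.$$
Outside $S_j$, this vector equals $-\nabla_j/\gamma$. Every index outside $S_j\cup G_j$ is therefore outranked by the $k$ indices of $G_j$. Consequently the compressed and uncompressed steps give the same vector after pruning.

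While $\|W\|\le1$, the step multiplies norms by at most $3/\gamma$, so the cubic term is negligible as in Appendix B. In the proof of Proposition 3.1, the dense phase was used only through its approximation by a positive multiple of $M$. The uncompressed step has the same property, so the proposition holds for it with $f=f_{\rm zero}$. Sections D.1 and D.2 now apply without change. ∎
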